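\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\prt}{\mathrm{par}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tV}{\mathsf{V}}
\newcommand{\tok}[1]{\texttt{#1}}

\title{Three Layers in the Dark:\\A Short Proof that Transformers Implement Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer that searches an unknown tree must recover the state of its search algorithm from a flat record of moves and bandit feedback. \citet{kim} proved that hard-attention Transformers can do this exactly. For step budget $T$ and branching factor $B$, they use 3 layers and dimension $10+TB$ for leaf-based policies, and 12 layers and dimension $26+7TB$ for path-based policies such as UCT. \emph{How much of this construction is needed?} We give a short, self-contained proof of both results in the same model. Everything that these policies consult, including the shape of the explored tree, is a sum with one term per token, so a single uniform attention layer collects all of it. Preparing the terms takes one layer for leaf-based policies and two for path-based policies. The resulting Transformers have 2 and 3 layers, and dimensions $8+TB$ and $10+3TB$.
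\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{unknown tree search with bandit feedback}, an agent repeatedly (i)~selects a state of a hidden tree, (ii)~receives a noisy estimate of its value, and (iii)~learns its children. \citet{kim} introduced this setting to study whether a Transformer can replace an external search algorithm. Their Theorems~1 and~2 state that Transformers of constant depth implement six search policies exactly. The proof for the path-based policies has separate stages for counting iterations, backing up values, marking selected states, finding parents, collecting children, and deciding when to stop.

This suggests a question:
\begin{center}
\emph{Can one attention layer collect everything that a search policy needs?}
\end{center}
It can. Visit counts and value totals are sums over the trace. So is the array of parent pointers, because each state is listed as a child at most once. A token can compute its term in all three sums from the path of its own iteration, and two layers suffice to give it that path. Table~\ref{tab:comparison} compares the constructions.

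\begin{table}[ht]
\centering
\caption{Sizes of the constructions. Every layer has one attention head.}
\label{tab:comparison}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\textbf{Leaf-Based}} & \multicolumn{2}{c}{\textbf{Path-Based}}\\
& Layers & Dimension & Layers & Dimension\\
\midrule
\citet{kim} & 3 & $10+TB$ & 12 & $26+7TB$\\
Theorems~\ref{thm:leaf} and~\ref{thm:path} & 2 & $8+TB$ & 3 & $10+3TB$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We prove both theorems of \citet{kim} by one short argument, with their tokenizations and with explicit token-wise maps of the same kind as theirs;
\item The argument also covers the path policies that skip fully explored subtrees, which they use in experiments but leave out of their proof;
\item As a complement, we show that if very large numbers are accepted, two layers suffice for all six policies, even with softmax attention or without a causal mask.
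\end{itemize}

\section{Related Work}
\label{sec:related}

Our proofs invoke no result from the works below, but they borrow several ideas from them.

\paragraph{Transformers that Search}
The closest work is \citet{kim}, and we know of no other proof of its theorems. From it we keep the use of registers, attention to the latest token of a given type, negative scores for visited states, and the backup of values along a path marked by the position of its opening token. We change two main things. First, we weight the states of a path by their positions, so that one average yields both the path and its endpoint. Second, we store the tree as a sum of parent pointers. Together these make the attention steps of their Layers~5--12 unnecessary.

\citet{dutta} and \citet{ma} give two-layer constructions of depth-first search on a graph supplied in the prompt; the latter also cancels visited vertices by subtraction. \citet{tyang} study how search on a hidden tree is learned by policy gradient.

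\paragraph{Programming with Attention}
Describing a layer by what it selects and what it averages follows RASP~\citep{weiss}. The positional feature $1/j$ appears in \citet{perez}. Counting by uniform attention is standard; see, for example, \citet{yangchiang}.

\paragraph{Encoding a Whole Input}
\citet[Theorem~1]{merrill} pool a binary string into one rational number and let an unrestricted token-wise function decode it. Power sums play a similar role for real inputs~\citep{zaheer,alberti}. Our complementary Theorem~\ref{thm:any} adapts these ideas. Theorems~\ref{thm:leaf} and~\ref{thm:path} do not use them.

\section{Problem Formulation and Model Interfaces}
\label{sec:problem}

We recall the setting of \citet{kim}. Fix $T,B\ge1$ and a hidden rooted tree in which each state $s$ has a set $N(s)$ of at most $B$ children. In iteration $t=0,\dots,T$, the agent selects a state $s_t$, starting with the root. The environment then returns a value $v_t\in[0,1]$ and lists $N(s_t)$, and $s_t$ becomes \emph{visited}. The \emph{frontier} consists of the listed states that are not visited. At most $m=TB+1$ states appear up to the last selection. They carry distinct labels in $\{1,\dots,m\}$, which are arbitrary except that the root is $1$.

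\subsection{Reference Search Algorithms}
\label{sec:algorithms}

All ties are broken uniformly at random.

\paragraph{Leaf-Based Sampling}
While the frontier is nonempty, the agent selects a frontier state $i$ maximizing $\lambda\hat v(i)$, where $\hat v(i)$ is the value returned for the parent of $i$. The case $\lambda=0$ is \emph{uniform leaf sampling}, and $\lambda=1$ is \emph{greedy leaf sampling}.

\paragraph{Path-Based Sampling}
The agent walks down from the root and selects the state where it stops. It consults three vectors in $\mathbb R^m$:
\begin{itemize}[leftmargin=*]
\item $\cnt_i$ is the number of completed iterations whose path contains $i$;
\item $\val_i$ is the sum of the values returned in those iterations;
\item $\prt_i$ is the parent of $i$ if $i$ has been listed, and $0$ otherwise.
\end{itemize}
At a state $u$, let $D=\{i:\prt_i=u\}$ be its listed children. The walk stops if $D=\emptyset$. Otherwise, \emph{uniform path sampling} moves to a uniform element of $D$. The \emph{pure exploration}, \emph{greedy}, and \emph{UCT}~\citep{kocsis} policies move to a uniform element of $\{i\in D:\cnt_i=0\}$ if this set is nonempty. If it is empty, they move to an $i\in D$ maximizing, respectively,
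\begin{equation}
\label{eq:scores}
-\cnt_i,\qquad \val_i,\qquad \frac{\val_i}{\cnt_i}+c\sqrt{\frac{\log(2\,\cnt_u)}{\cnt_i}},
\end{equation}
where $c$ is a fixed constant.

As in the proof of \citet{kim}, fully explored subtrees are not skipped here; Appendix~\ref{app:path} also treats the variant that skips them. A walk may therefore stop at a visited terminal state, which is evaluated again and lists nothing. A state that has children is selected at most once. Hence, under all six policies, \emph{each state is listed at most once}.

\subsection{Model Interfaces}

Iteration $t$ is recorded with state tokens $\tS_i$, value tokens $\tV_\alpha$ for $\alpha\in[0,1]$, and markers:
\[
\underbrace{\tok{?}\;\;\pi_t\;\;\tok{\%}}_{\text{selection segment}}\quad
\underbrace{\tV_{v_t}\;\;\tok{\#}\;\;\tS_{i_1}\;\cdots\;\tS_{i_b}}_{\text{feedback segment}},
\qquad N(s_t)=\{i_1,\dots,i_b\}.
\]
In \emph{Leaf-Based Tokenization}, $\pi_t$ is the single token $\tS_{s_t}$. In \emph{Tree-Based Tokenization}, the trace begins with \tok{[BOS]}, and $\pi_t=\tS_1\,\tok{>}\cdots\tok{>}\,\tS_{s_t}$ is the whole path. We call \tok{?} and the value tokens \emph{headers}, since they open the segments.

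A \emph{decision prefix} is a prefix of a trace after which the agent must write a token. It ends in \tok{?} or, under Tree-Based Tokenization, in any token of $\pi_t$. A Transformer \emph{exactly implements} a policy if their next-token distributions agree on every decision prefix that the policy can generate. By induction on the tokens, the two then generate the same distribution of trajectories.

\section{Theoretical Analysis of Search by Summation}
\label{sec:theory}

We use the Transformer model of \citet{kim}, restated in Appendix~\ref{app:model}. Each layer has one hard-attention head and an arbitrary piecewise continuous token-wise map, and there is no layer normalization.

\begin{theorem}[Leaf-Based Policies]
\label{thm:leaf}
Under Leaf-Based Tokenization, uniform and greedy leaf sampling are each implemented exactly by a 2-layer Transformer of embedding dimension $8+TB$.
\end{theorem}

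\begin{theorem}[Path-Based Policies]
\label{thm:path}
Under Tree-Based Tokenization, uniform path sampling and the pure exploration, greedy, and UCT policies are each implemented exactly by a 3-layer Transformer of embedding dimension $10+3TB$.
\end{theorem}

Appending identity layers and unused coordinates gives precisely the sizes in Theorems~1 and~2 of \citet{kim}. Appendices~\ref{app:leaf} and~\ref{app:path} contain the proofs. For Theorem~\ref{thm:path}, the layers act as follows, with $e_i$ the $i$th unit vector of $\mathbb R^m$:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Header lookup: Each token reads the type and position of the header of its segment.
\item Path lookup: Each token averages $k\,e_i$ over the latest selection segment, where $\tS_i$ stands at position $k$. The support of this average is the path $P$, and its largest coordinate marks the endpoint $u$.
\item Summation: A value token $\tV_\alpha$ contributes $(\one_P,\alpha\one_P,0)$, and a listed child $\tS_i$ contributes $(0,0,u\,e_i)$. These terms add up to $(\cnt,\val,\prt)$.
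\end{enumerate}
For Theorem~\ref{thm:leaf}, step~(ii) is omitted. A listed child $i$ contributes $(1+\lambda\hat v(i))e_i$, a selected state $i$ contributes $-3e_i$, and the largest coordinates of the sum are the states that the policy may select.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\centering\textbf{Finding}: The data used by all six search policies is a sum over the tokens of the trace, and one uniform attention layer collects it.}}
\end{center}

In these two constructions, attention performs the backup of values, and the last token-wise map only applies the local rule of Section~\ref{sec:algorithms}. The numbers also stay small. Until~\eqref{eq:scores} is evaluated, every coordinate is an integer combination of $1,v_0,\dots,v_{T-1}$ divided by an integer, with all integers bounded by a polynomial in $T$ and $B$. The model requires neither property, and giving them up leads to a second, independent proof of the theorems of \citet{kim}. Call a decision prefix with its numerical values erased a \emph{pattern}.

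\begin{theorem}[General Policies]
\label{thm:any}
Under either tokenization, suppose that a policy draws its next token uniformly from a set whose indicator is, for each pattern, a piecewise continuous function of the values. Then a 2-layer Transformer of embedding dimension $4+TB$ implements it exactly. This holds for hard or softmax attention, with or without a causal mask.
\end{theorem}

All six policies qualify, because for a fixed pattern they compare finitely many affine functions of the values. The proof is in Appendix~\ref{app:any}.

\section{Discussion and Conclusion}

The twelve-layer construction for path-based search reduces to two lookups and a sum, and the leaf-based construction to one lookup and a sum. The main saving comes from accumulating the edges of the tree in the same way as the visit counts.

\paragraph{Limitations and Future Directions}
Like the results they reprove, our theorems assume exact arithmetic and idealized token-wise maps, and they say nothing about training. Theorem~\ref{thm:any} shows how permissive these assumptions are. Its construction uses integers exponential in the trace length and runs the whole policy inside one token-wise map. For this reason we regard Theorems~\ref{thm:leaf} and~\ref{thm:path} as the more informative results. We prove no lower bounds. It would be interesting to determine the depth that UCT requires when both the precision and the size of the feed-forward networks are restricted.

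\appendix

\section{Constructions of the Transformers}

\subsection{Transformer Model}
\label{app:model}

\paragraph{Layers and Decoding}
The input $x_j\in\mathbb R^d$ at position $j=1,\dots,n$ is the sum of a token embedding and a positional embedding. The embedding of $\tV_\alpha$ holds $\alpha$ in one coordinate. A layer has matrices $Q,K,V\in\mathbb R^{d\times d}$ and a piecewise continuous map $f:\mathbb R^d\to\mathbb R^d$. It replaces $x_j$ by $y_j+f(y_j)$, where
\[
y_j=x_j+\frac1{|A_j|}\sum_{k\in A_j}Vx_k,
\qquad
A_j=\operatorname*{arg\,max}_{k\le j}\,\langle Kx_k,Qx_j\rangle.
\]
After the last layer, a matrix $U$ maps $x_n$ to logits, and the next token is uniform among those of largest logit. The causal mask $k\le j$ is not displayed in the definition of \citet{kim}, but their proofs use it throughout. Theorem~\ref{thm:any} covers the unmasked reading as well.

Since $f$ is arbitrary, $y\mapsto y+f(y)$ may overwrite any coordinates with piecewise continuous functions of $y$. In Theorems~\ref{thm:leaf} and~\ref{thm:path}, these functions consist of finitely many comparisons, arithmetic operations, logarithms, and square roots. We set them to $0$ where they are undefined, so they are piecewise continuous on $\mathbb R^d$.

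\paragraph{Embedding Construction}
Theorems~\ref{thm:leaf} and~\ref{thm:path} use six scalar registers that the lookups and the summation leave unchanged:
\begin{itemize}[leftmargin=*]
\item the positional embedding $1/j$;
\item the label $\ell_j$ of a state token and the number $\alpha_j$ of a value token, each $0$ on all other tokens;
\item the indicators $q_j$, $r_j$, and $g_j$ of \tok{?}, of a value token, and of \tok{>}.
\end{itemize}
There are also a scalar register $w_j$ and a vector register $z_j$, both initially zero. We put $e_0=0\in\mathbb R^m$ and $\one_P=\sum_{i\in P}e_i$.

We specify a head by a scalar \emph{key} $\kappa_k$ and a \emph{message} $Vx_k$, both linear in $x_k$. Take $Qx_j=(1/j,0,\dots,0)$ and $Kx_k=(\kappa_k,0,\dots,0)$. The score is $\kappa_k/j$, so position $j$ receives the mean message of the positions $k\le j$ with the largest key.

\paragraph{Header Lookup}
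In both constructions, the first layer has the key
\begin{equation}
\label{eq:header}
\kappa_k=q_k+r_k-1/k.
\end{equation}
On headers this equals $1-1/k$, which is nonnegative and strictly increasing. On other tokens it is negative. Thus each token attends only to the header of its own segment, while \tok{[BOS]} attends to itself.

\subsection{Proof of Theorem~\ref{thm:leaf}}
\label{app:leaf}

Take $z_j\in\mathbb R^m$, so that $d=7+m=8+TB$.

\paragraph{Layer 1: Header Lookup}
Use the key~\eqref{eq:header} and send the message $r_k+\lambda\alpha_k-3q_k$ to $w$. Then $w_j=-3$ on selection segments, and $w_j=1+\lambda v_t$ on the feedback segment of iteration $t$. The token-wise map sets $z_j=w_je_{\ell_j}$.

\paragraph{Layer 2: Summation}
Use the key $0$, send $z_k$ to $z$, and let $f=0$. A decision prefix ends in \tok{?}, whose own $z$ register is zero, so this register becomes $z_n=\frac1n\sum_{j\le n}w_je_{\ell_j}$.

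\paragraph{Unembedding}
Give $\tS_i$ the logit $(z_n)_i+\one[i=1]/n$, which is linear in the registers, and give all other tokens the logit $0$. For $n=1$, only the root has a positive logit, as required. For $n>1$, the root is visited. Each other state is listed at most once, and so
\[
n\cdot\mathrm{logit}(\tS_i)\;
\begin{cases}
=1+\lambda\hat v(i)\ge1 & \text{if $i$ is in the frontier},\\
\le 2-3<0 & \text{if $i$ is visited},\\
=0 & \text{otherwise}.
\end{cases}
\]
The largest logits therefore belong exactly to the frontier states that maximize $\lambda\hat v(i)$. \qed

\subsection{Proof of Theorem~\ref{thm:path}}
\label{app:path}

Take $z_j=(z_j^1,z_j^2,z_j^3)\in(\mathbb R^m)^3$, so that $d=7+3m=10+3TB$.

\paragraph{Layer 1: Header Lookup}
Use the key~\eqref{eq:header} and send $q_k-1/k$ to $w$. A selection segment opens at a position $h\ge2$, because \tok{[BOS]} comes first, and $w_j=1-1/h>0$ throughout that segment. Outside the selection segments, $w_j<0$. The token-wise map sets $z_j^1=j\,e_{\ell_j}$.

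\paragraph{Layer 2: Path Lookup}
Use the key $w_k$ and send $z_k^1$ to $z^2$. Since $1-1/h$ increases with $h$, for $j\ge2$ the set $A_j$ consists of the positions $k\le j$ in the selection segment of the iteration containing $j$. Hence
\[
z_j^2=\frac1{|A_j|}\sum_{k\in A_j}k\,e_{\ell_k}.
\]
A path repeats no state. So the support $P_j$ of $z_j^2$ is the path written so far in this iteration, and the index $u_j$ of its largest coordinate is the last state of that path. At \tok{[BOS]} and \tok{?} the vector is zero, and we put $u_j=0$. The token-wise map simultaneously sets
\begin{equation}
\label{eq:terms}
z_j\gets\bigl(r_j\one_{P_j},\;\;\alpha_j\one_{P_j},\;\;\one[w_j<0]\,u_j\,e_{\ell_j}\bigr),
\qquad w_j\gets u_j.
\end{equation}

\paragraph{Layer 3: Summation}
Only value tokens and listed children have $z_j\ne0$ in~\eqref{eq:terms}. The value token of iteration $t$ contributes $1$ to the first block and $v_t$ to the second, at each state on the path of that iteration. A child $i$ listed in iteration $t$ contributes its parent $u_j=s_t$ to coordinate $i$ of the third block, and $i$ is listed only once. Therefore, on a decision prefix,
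\[
\sum_{j\le n}z_j=(\cnt,\val,\prt).
\]
Use the key $0$ and send $z_k$ to $z$. Position $n$ lies in a selection segment, so its own $z$ register is zero and becomes $(\cnt,\val,\prt)/n$.

The token-wise map divides by the register $1/n$, reads $u=w_n$, and forms $D=\{i:\prt_i=u\}$. The policy draws its next token uniformly from the set
\[
G=\begin{cases}
\{\tS_1\} & \text{if } q_n=1,\\
\{\tok{\%}\} & \text{if } \ell_n>0 \text{ and } D=\emptyset,\\
\{\tok{>}\} & \text{if } \ell_n>0 \text{ and } D\ne\emptyset,\\
\{\tS_i:i\in D'\} & \text{if } g_n=1.
\end{cases}
\]
Here $D'=D$ for uniform path sampling. For the other three policies, $D'=\{i\in D:\cnt_i=0\}$ if this set is nonempty, and otherwise $D'$ is the set of maximizers in $D$ of the relevant score in~\eqref{eq:scores}. The map writes the indicator of $G$ into the first $m+2\le3m$ coordinates of $z$, one for each of $\tS_1,\dots,\tS_m,\tok{>},\tok{\%}$.

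\paragraph{Unembedding}
Let $U$ read these coordinates as logits and give all other tokens the logit $0$. Since $G$ is nonempty, the next token is uniform on $G$. \qed

\paragraph{Example}
Consider the following decision prefix of length 20:
\[
\tok{[BOS]}\;\;\tok{?}\;\tS_1\;\tok{\%}\;\tV_a\;\tok{\#}\;\tS_2\;\tS_3\;\;\;
\tok{?}\;\tS_1\;\tok{>}\;\tS_3\;\tok{\%}\;\tV_b\;\tok{\#}\;\tS_4\;\tS_5\;\;\;
\tok{?}\;\tS_1\;\tok{>}
\]
On the second feedback segment, Layer~2 returns $(10e_1+12e_3)/5$, so $P_j=\{1,3\}$ and $u_j=3$. At the last position, Layer~3 finds $\cnt=(2,0,1,0,0)$, $\val=(a+b,0,b,0,0)$, $\prt=(0,1,1,3,3)$, and $u=1$. Thus $D=\{2,3\}$.

\paragraph{Remark (Other Tree Policies)}
The choice among children enters the proof only through $D'$, which may be any piecewise continuous function of $(u,\cnt,\val,\prt)$ giving a nonempty subset of $D$. This covers the formulas in the proof of \citet{kim}, which differ slightly from their pseudocode: there, UCT does not divide $\val_i$ by $\cnt_i$, and the greedy policy gives unvisited children no priority. To skip fully explored subtrees, first restrict $D$ to those $i$ whose subtree, as given by $\prt$, contains a state of count zero. These are exactly the children whose subtrees meet the frontier.

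\subsection{Proof of Theorem~\ref{thm:any}}
\label{app:any}

\paragraph{Embedding Construction}
Assign the codes $1,\dots,m+6$ to the $m$ state tokens, the five markers, and the class of value tokens, and let $\beta=m+7$. Position $j$ holds the scalars $j$, its code $\gamma_j$, and $\alpha_j$, followed by $m\ge T+1$ zeros. Thus $d=3+m=4+TB$. Both layers have $Q=K=0$.

\paragraph{Layer 1: Encoding}
Let $V=0$. The token-wise map writes the following vector into $T+1$ of the zero coordinates:
\[
\mu_j=(\gamma_j\beta^j,\;\alpha_j,\;\alpha_jj,\;\dots,\;\alpha_jj^{T-1}).
\]

\paragraph{Layer 2: Summation and Decoding}
Let $V$ project onto these coordinates. The last position attends uniformly to all $n$ positions, under hard or softmax attention and with or without a mask. It then holds $\mu_n+\frac1n\sum_j\mu_j$. Its three scalars determine $n$ and $\mu_n$, so the token-wise map can recover $\sum_j\mu_j$.

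The base-$\beta$ digits of the first coordinate of this sum give the pattern. In particular, they give the positions $j_0<\dots<j_{t-1}$ of the $t\le T$ value tokens. The next $t$ coordinates are
\[
\sum_{a=0}^{t-1}v_a\,j_a^{\,k},\qquad k=0,\dots,t-1.
\]
This Vandermonde system is invertible, so it determines $v_0,\dots,v_{t-1}$ and hence the whole prefix. The token-wise map overwrites the first $m+2$ coordinates of the embedding with the indicator of the policy's set of next tokens. The matrix $U$ reads these as logits, as in Appendix~\ref{app:path}. There are finitely many patterns, and for each one the values are recovered by an affine map. The token-wise map, extended by zero to all other inputs, is therefore piecewise continuous. \qed

\end{document}
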